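# Six Reversible Rotors Can Suffice for Exact Tracking: Rotor Inertia at Thrust Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thrust of a reversible rotor has zero slope at zero speed. In the usual allocation model, a six-rotor vehicle therefore cannot follow every smooth trajectory with bounded motor torque, and redundant rotors are necessary. That model omits the angular momentum of the rotors. We show that retaining it changes the conclusion. For a nonempty open set of six-rotor geometries and every positive rotor inertia, every smooth maneuver of finite duration can be flown exactly with bounded motor torque, starting from suitable rotor speeds. The set contains every fully actuated hexarotor with threefold mirror symmetry and six distinct thrust directions.

Three further results concern a class of *balanced* designs, which includes the symmetric ones. Under a spanning condition on the reference, the required torque tends to the static drag torque as the rotor inertia tends to zero. Exact tracking of all references needs preview, unless the pure moments available to the vehicle are only of the order of rotor drag. Finally, for light rotors and references that meet the spanning condition and do not linger at reversals, a geometric controller achieves exponential tracking from an explicit set of initial errors, without measuring rotor speeds.

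## I. Introduction

An omnidirectional multirotor controls its position and attitude independently and can hover in any orientation. With fixed unidirectional rotors, this takes at least seven of them [4]. With reversible rotors, six suffice statically, but the rotors must change direction as the vehicle turns over. Well-known platforms use eight and exploit the redundancy to manage these reversals [2], [3].

Lee et al. [1] showed that rotor dynamics strongly affect aggressive omnidirectional flight, and they compensated for these dynamics without measuring the rotor state. Their controller treats thrust as a linear first-order system. They report that a model in terms of rotor speed is more accurate, and they leave reversal and saturation for future work.

For the rotor-speed model, the known results on reversal are negative (Table I). Ali, Gabellieri, and Franchi [5] proved that a propeller driven by bounded torque can reproduce only reversals that are sufficiently flat at zero thrust. Franchi and Mizzoni [6] proved that full actuation is lost whenever the allocation columns of the spinning rotors fail to span the six-dimensional wrench space. With six rotors this happens at every reversal, so they conclude that redundancy is necessary.

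**Table I. Models and results for tracking with reversible rotors.**

| Work | Rotor model | Rotor momentum acts on body | Result |
|---|---|---|---|
| [1] | Linear thrust lag | No | Exponential tracking, reversal not modeled |
| [5] | Signed quadratic | Single propeller | Transversal reversal needs unbounded torque |
| [6] | Signed quadratic | No | Six rotors cannot realize all smooth trajectories |
| This paper | Signed quadratic | Yes | An open set of six-rotor designs realizes all finite smooth maneuvers |

The obstruction arises because a rotor has inertia and cannot accelerate arbitrarily fast. However, the torque that accelerates a rotor also acts on the airframe. At a reversal the drag vanishes, so the omitted reaction is the whole motor torque. A stopped rotor is a reaction wheel. We show that, for the designs studied here, the spinning rotors need only have *axes* that span $\mathbb R^3$. Each thrust still crosses zero with zero slope, as [5] requires, and the reaction torques supply the missing wrench.

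The closest work is [6], whose theorems remain valid for its model. The reaction torque itself is well known, for example in quadrotor yaw control [7]. Seeking bounded solutions of unstable internal dynamics is the idea of stable inversion [8]. That construction is local and uses a hyperbolic linearization, whereas here the frozen linearization is singular at each reversal and the reference may be arbitrarily large. We use Krasnosel'skii's guiding functions [9], a determinant sign condition of the kind studied in [10], and the convex-combination formula of [11].

This paper makes four contributions.

i) It proves exact realizability of every finite smooth maneuver on an open set of six-rotor designs, with the initial rotor speeds chosen by the construction (Theorem 1).

ii) For balanced designs and references satisfying a spanning condition, it shows that the extra torque vanishes with the rotor inertia. The cost of nondegenerate single reversals has the sharp exponent $2/3$ (Theorem 2).

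iii) It determines which balanced designs need preview of the reference (Theorem 3).

iv) For balanced designs with light rotors, it gives an exponentially convergent controller without rotor or acceleration measurements, under explicit conditions on the reference and the initial state (Theorem 4).

## II. Modeling

The airframe is rigid and carries six identical, inertially axisymmetric rotors. We assume that the rotors do not interact aerodynamically and that the motors can deliver torque at zero speed.

Rotor $i$ has position $l_i$ relative to the center of mass, unit axis $z_i$, and handedness $\sigma_i=\pm1$. It spins with relative angular velocity $\sigma_i\Omega_iz_i$. It produces the thrust $f_iz_i$, where $f_i=\mu\Omega_i|\Omega_i|$, and the drag moment $-\gamma\sigma_if_iz_i$, where $\gamma\ge0$. Put

$$\tau_i=l_i\times z_i-\gamma\sigma_iz_i,\qquad Z=[z_i],\quad Y=[\sigma_iz_i],\quad T=[\tau_i],\qquad A=\begin{bmatrix}Z\\T\end{bmatrix}.$$

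The design is *fully actuated* if $A$ is invertible.

Let $\phi(a)=a|a|$ and $s=\phi^{-1}$, both applied componentwise. We will use the elementary inequality

$$\phi(a+y)-\phi(a)\ge y^2/2\qquad(y\ge0).\tag{1}$$

With $J_r$ the axial inertia of a rotor, define

$$x=\sqrt\mu\,\Omega,\qquad f=\phi(x),\qquad H=Yx,\qquad\varepsilon=J_r/\sqrt\mu .$$

Thus $\varepsilon H$ is the relative angular momentum of the rotors. Let $m$ be the mass and $J$ the inertia tensor with the rotors locked. The equations of motion and the motor torques $u_i$ are

$$\begin{aligned}
&\dot p=v,\qquad \dot R=R[\omega]^\wedge,\qquad m\dot v=-mg\hat z_I+RZf,\\
&J\dot\omega+\omega\times J\omega=Tf-\varepsilon(\dot H+\omega\times H),\\
&u_i=\gamma f_i+\varepsilon\dot x_i+J_r\sigma_iz_i\cdot\dot\omega .
\end{aligned}\tag{2}$$

The body models of [1] and [6] omit the $\varepsilon$-term in the second line. In limits $\varepsilon\to0$, only $J_r$ varies.

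A *reference* is a pair $p_d\in C^3(\mathbb R)$, $R_d\in C^2(\mathbb R)$ for which the body rate $\omega_d$ and the wrench $w_d=(F_d,M_d)$ are bounded, where

$$F_d=mR_d^T(\ddot p_d+g\hat z_I),\qquad M_d=J\dot\omega_d+\omega_d\times J\omega_d .$$

Every smooth maneuver of finite duration extends to a reference. A *realization* is a continuous $x(t)$ with $H\in C^1$ and

$$Z\phi(x)=F_d,\qquad\varepsilon(\dot H+\omega_d\times H)=T\phi(x)-M_d.\tag{3}$$

If $x$ is itself $C^1$, the reference is an exact solution of (2) with continuous motor torques.

We call $f^0=A^{-1}w_d$ the *static thrusts*. For $\varepsilon=0$, equation (3) forces $x=s(f^0)$, which has unbounded derivative at every simple zero of a component of $f^0$. This is the obstruction of [6].

For a triple $I$ of rotors, $Y_I$ denotes the corresponding columns of $Y$. For a $6\times3$ matrix $N$, $N_I$ denotes the corresponding rows.

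*Definition 1:* A design with $\operatorname{rank}Z=3$ is **admissible** if the following two conditions hold.

- **(A1)** Some $6\times3$ matrix $N$ whose columns span $\ker Z$ satisfies $\det Y_I\det N_I>0$ for every triple $I$ with independent axes.
- **(A2)** Some symmetric invertible $Q$ satisfies $(Yx)^TQ\,T\phi(x)<0$ whenever $x\ne0$ and $Z\phi(x)=0$. The matrix $Q$ may be indefinite.

A design with $\operatorname{rank}Z=3$ is **balanced** if there are weights $\beta_i>0$ such that

$$\sum_i\sigma_i\beta_iz_iz_i^T=0,\qquad P:=-\sum_i\sigma_i\beta_i\tau_iz_i^T\ \text{ is symmetric and invertible}.$$

The axes are *in general position* if any three are independent. A design has *threefold mirror symmetry* if its rotors are the images of one rotor under the group generated by a $120^\circ$ rotation about the body vertical and a reflection in a plane containing that line, with reflections reversing handedness.

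Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_\infty$ is the supremum over time.

*Proposition 1:* (Classes of designs)

(a) A fully actuated design with threefold mirror symmetry is balanced, with $\beta_i=1$ and $P=\operatorname{diag}(P_1,P_1,P_3)$. If the $z_i$ are distinct, they are in general position.

(b) Balanced designs are admissible, and admissible designs are fully actuated.

(c) The admissible designs with axes in general position form a nonempty open set of geometries $(l_i,z_i)_{i=1}^6$.

*Proof.* (a) An element $O$ of the group maps $(z,\sigma,\tau)$ to $(Oz,\ \sigma\det O,\ (\det O)O\tau)$. Hence $B=\sum\sigma_iz_iz_i^T$ satisfies $OBO^T=(\det O)B$, while $OPO^T=P$. A matrix that commutes with the rotation is the sum of some $\operatorname{diag}(a,a,b)$ and a skew-symmetric matrix. Conjugation by the reflection preserves the first part and negates the second. Therefore $B=0$ and $P$ has the stated form.

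Since $ZY^T=B=0$, the columns of $Y^T$ span $\ker Z$. Thus $P=-TY^T$ is invertible exactly when $A$ is. Finally, the $z_i$ lie on a circle in a plane that misses the origin, so any three distinct ones are independent.

(b) For a balanced design we always take $N=\operatorname{diag}(\beta_i)Y^T$, which satisfies (A1). If $\phi(x)-\phi(x')=N\xi$, then by (1),

$$\begin{aligned}
T(\phi(x)-\phi(x'))&=-P\xi,\\
\xi\cdot Y(x-x')&=\sum_i\beta_i^{-1}(x_i-x_i')(\phi(x_i)-\phi(x_i'))\ge c|x-x'|^3.
\end{aligned}\tag{4}$$

Taking $x'=0$ gives (A2) with $Q=P^{-1}$. For any design, (A2) implies $\ker A=0$.

(c) In general position, (A1) consists of twenty strict inequalities, and $N$ can be chosen locally continuous in $Z$. By homogeneity, (A2) is a strict inequality on the compact set $\{|x|=1,\ Z\phi(x)=0\}$. Both conditions persist under small perturbations. Section V gives examples. ∎

## III. Exact Tracking Through Reversals

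### A. Force–Momentum Coordinates

We describe the rotor state by the force $F=Z\phi(x)$ and the momentum $H$. Call $x$ *regular* if the axes of the rotors with $x_i\ne0$ span $\mathbb R^3$.

*Proposition 2:* (Global coordinates) For an admissible design, $G:x\mapsto(F,H)$ is a homeomorphism of $\mathbb R^6$. It is a local $C^1$ diffeomorphism at every regular point. Any two states satisfy

$$|f-f'|\le C|F-F'|+C(|x|+|x'|)\,|H-H'|,\qquad|x|\le C(|F|^{1/2}+|H|).\tag{5}$$

*Proof.* Let $x\ne x'$, and write $\Delta$ for differences. Divided differences give $\Delta f=D\,\Delta x$ with $D$ diagonal and $0<D_{ii}\le|x|+|x'|$. If $x_i=x_i'$, any value in this range may be used. Write $\Delta f=Z^\dagger\Delta F+N\xi$, where $\dagger$ denotes the pseudoinverse. Since $\Delta H=YD^{-1}\Delta f$,

$$YD^{-1}N\xi=YD^{-1}b,\qquad b=DY^\dagger\Delta H-Z^\dagger\Delta F.$$

Put $\pi_I=\det Y_I\det N_I/\prod_{i\in I}D_{ii}>0$ for each independent triple. By the Cauchy–Binet formula, $\det(YD^{-1}N)=\sum_I\pi_I$. Applying the same formula to the numerators in Cramer's rule gives

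$$\xi=\frac{\sum_I\pi_I\,N_I^{-1}b_I}{\sum_I\pi_I}.$$

Hence $|\xi|\le C|b|$ with $C$ independent of $D$. This proves the first inequality in (5), and so $G$ is injective. The second inequality follows from homogeneity and compactness of the unit sphere. Thus $G$ is proper, and invariance of domain shows that it is a homeomorphism onto $\mathbb R^6$.

Let $x$ be regular and $DG(x)y=0$. Apply (5) to $x'=x+ty$ and let $t\to0$ to obtain $|x_i|y_i=0$ for all $i$. Thus $y$ vanishes on an independent triple $I$. The vector $(\sigma_iy_i)_i$ lies in $\ker Z$, because $Yy=0$, and it vanishes on $I$. Since $N_I$ is invertible, $y=0$. The inverse function theorem completes the proof. ∎

Write $f(F,H)=\phi(G^{-1}(F,H))$. Realizations correspond exactly to solutions of the *internal dynamics*

$$\varepsilon\dot H=X(t,H):=Tf(F_d,H)-M_d-\varepsilon\,\omega_d\times H.\tag{6}$$

By (5), $X$ is continuous and locally Lipschitz in $H$, even at reversals. It grows quadratically, however, and solutions may blow up.

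*Proposition 3:* (Constant wrench) Consider a balanced design and a constant $\bar w=(\bar F,\bar M)$. Put $\bar H=Ys(A^{-1}\bar w)$ and $\bar q=\frac12(H-\bar H)^TP^{-1}(H-\bar H)$. A solution of $\varepsilon\dot H=Tf(\bar F,H)-\bar M$ with $\bar q<0$ at some time blows up in finite forward time. The only solution defined on all of $\mathbb R$ is $H\equiv\bar H$.

*Proof.* By (4), $\varepsilon\,d\bar q/dt\le-c|H-\bar H|^3\le-c|\bar q|^{3/2}$. Thus $\bar q<0$ forces forward blow-up, and $\bar q>0$ forces backward blow-up. If $\bar q\equiv0$, the first inequality gives $H\equiv\bar H$. ∎

### B. Realization of Arbitrary Maneuvers

*Theorem 1:* (Exact tracking with six rotors) Consider an admissible design, any $\varepsilon>0$, and any reference.

(a) There is a realization on $\mathbb R$ with

$$\|x\|_\infty\le C\big(\|w_d\|_\infty^{1/2}+\varepsilon\|\omega_d\|_\infty\big),\tag{7}$$

where $C$ depends only on the design.

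(b) Suppose that either the axes are in general position, or $F_d(t)$ lies in a plane spanned by two axes only for a null set of times. Then on every compact interval, the realization in (a) is a uniform limit of $C^1$ realizations. Each of these tracks the reference exactly with bounded motor torque.

*Proof.* (a) The map $f(0,\cdot)$ is positively homogeneous of degree two, and (5) gives $|f(F,H)-f(0,H)|\le C|F|$. Put $r=C_0(\|w_d\|_\infty^{1/2}+\varepsilon\|\omega_d\|_\infty)$. If $r=0$, take $x=0$. Otherwise, for $C_0$ large enough, (A2) gives

$$H^TQX\le-c|H|^3,\qquad|X|\le C|H|^2\qquad\text{for }|H|\ge r.\tag{8}$$

Let $\Pi_+$ and $\Pi_-$ project onto the positive and negative spectral subspaces of $Q$. On $C([-n,n];\mathbb R^3)$ define the continuous compact map

$$(\mathcal TH)(t)=\frac1\varepsilon\int_{-n}^t\Pi_+X(t',H(t'))\,dt'-\frac1\varepsilon\int_t^n\Pi_-X(t',H(t'))\,dt'.$$

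By Schaefer's theorem, $\mathcal T$ has a fixed point if the solutions of $H=\lambda\mathcal TH$, $0<\lambda\le1$, are uniformly bounded.

Such a solution satisfies $\varepsilon\dot H=\lambda X$, $\Pi_+H(-n)=0$, and $\Pi_-H(n)=0$. For $q=\frac12H^TQH$, this gives $q(-n)\le0\le q(n)$. By (8), $\dot q<0$ whenever $|q|>q_0:=\frac12\|Q\|r^2$. Arguing forward from $-n$ gives $q\le q_0$, and arguing backward from $n$ gives $q\ge-q_0$.

Moreover, $|H|\le r$ at some time, since otherwise $q$ would decrease strictly. Wherever $|H|\ge r$, (8) gives

$$\Big|\frac d{dt}|H|^2\Big|\le-C\dot q .$$

Integrate this from the nearest time at which $|H|=r$. We obtain $|H|^2\le r^2+2Cq_0\le Cr^2$, independently of $\lambda$ and $n$.

Hence (6) has a solution on each $[-n,n]$ with this bound. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution on $\mathbb R$. Now (5) gives (7).

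(b) Fix $[t_0,t_1]$. For $y$ in a small ball about $H(t_0)$, the solution $H_y$ of (6) with $H_y(t_0)=y$ exists on $[t_0,t_1]$. It tends to $H$ uniformly as $y\to H(t_0)$. Grönwall's inequality, applied backward in time, gives

$$|y-y'|\le C\big(|H_y(t)-H_{y'}(t')|+|t-t'|\big).\tag{9}$$

Call $y$ *bad* if $G^{-1}(F_d(t),H_y(t))$ fails to be regular at some $t$. If $y$ is not bad, Proposition 2 shows that its realization is $C^1$. It therefore suffices to prove that the bad set has measure zero.

Suppose first that the axes are in general position. At a nonregular state, all rotors outside some pair $\{i,j\}$ are stopped. Fix the pair. The equation $F_d(t)=f_iz_i+f_jz_j$ determines $f_i$ and $f_j$ as Lipschitz functions of $t$, and $s$ is $\frac12$-Hölder. Thus two bad values, with bad times $t$ and $t'$ for this pair, satisfy

$$|H_y(t)-H_{y'}(t')|\le C|t-t'|^{1/2}.$$

By (9), $|y-y'|\le C|t-t'|^{1/2}$. Divide $[t_0,t_1]$ into $n$ equal parts. The bad values for this pair are then covered by $n$ sets of diameter $Cn^{-1/2}$ in $\mathbb R^3$. Their total volume is $O(n^{-1/2})$, which tends to zero. There are only fifteen pairs, so the bad set is null.

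Under the second hypothesis, note that at a nonregular state all spinning axes lie in a plane $L$ spanned by two axes. Hence $F_d(t)\in L$ and $H_y(t)\in L$. The possible pairs $(t,H_y(t))$ form a null subset of $\mathbb R\times L\cong\mathbb R^3$. By (9), the corresponding bad values are a Lipschitz image of this set, and so they form a null set. There are finitely many planes $L$. ∎

### C. Required Motor Torque

Theorem 1 gives finite torque but does not compare it with a motor limit. For this comparison we use the following condition.

**(R1)** The derivative $\dot w_d$ exists and is continuous and bounded. There is $f_{\min}>0$ such that, at each time, the axes of the rotors with $|f_i^0|\ge f_{\min}$ span $\mathbb R^3$.

For axes in general position, (R1) permits any three rotors to reverse together.

*Theorem 2:* (Cost of reversal) Consider a balanced design and a reference satisfying (R1). For each $\varepsilon$, let $x$ be a realization satisfying (7), and put

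$$E_\varepsilon=\|f-f^0\|_\infty+\varepsilon\|\dot x\|_\infty .$$

(a) For small $\varepsilon$, $x$ is $C^1$ on all of $\mathbb R$, and $E_\varepsilon\to0$ as $\varepsilon\to0$. Consequently $\|u-\gamma f^0\|_\infty\to0$. In particular, any torque limit greater than $\gamma\max_i\|f_i^0\|_\infty$ is respected by sufficiently light rotors.

(b) Suppose also that at each time at most one rotor has $|f_i^0|<f_{\min}$, and that $z_i^TP^{-1}z_i\ne0$ for all $i$. Then $E_\varepsilon\le C\varepsilon^{2/3}$ for small $\varepsilon$. If some $f_i^0$ has a simple zero, then also $E_\varepsilon\ge c\,\varepsilon^{2/3}$.

*Proof.* Write $f=f^0+N\xi$. Then (6) becomes

$$\varepsilon\dot H=-P\xi-\varepsilon\,\omega_d\times H.\tag{10}$$

(a) Take any sequence $\varepsilon\to0$ and any times $t_\varepsilon$. The functions $\hat t\mapsto H(t_\varepsilon+\varepsilon\hat t)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $w_d(t_\varepsilon)\to\bar w$, and these functions converge to a solution on $\mathbb R$ of $H'=Tf(\bar F,H)-\bar M$. By Proposition 3, this solution is $\bar H$. Hence $\xi(t_\varepsilon)\to0$. Since the sequences were arbitrary, $\|\xi\|_\infty\to0$.

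By (R1), $x(t)$ therefore stays in a fixed compact set of regular states when $\varepsilon$ is small. Proposition 2 gives $x\in C^1$ and $|\dot x|\le C(|\dot F_d|+|\dot H|)$. With (10), we obtain

$$E_\varepsilon\le C(\varepsilon+\|\xi\|_\infty)\to0.\tag{11}$$

The claim about $u$ follows from (2).

(b) Put $\Xi=\|\xi\|_\infty$. Suppose, for a contradiction, that $\Xi/\varepsilon^{2/3}\to\infty$ along a sequence $\varepsilon\to0$.

*Step 1: the fast motion is negligible.* At a regular state, define $S(x)$ by $\partial f/\partial H=NS(x)$. If no rotor is stopped, differentiation of $H=Ys(f)$ gives

$$S(x)=\Big(\sum_i\frac{\beta_iz_iz_i^T}{2|x_i|}\Big)^{-1}.\tag{12}$$

By continuity, $S$ is symmetric and positive semidefinite at every regular state. Differentiating $f=f^0+N\xi$ and using (10), we find

$$\varepsilon\dot\xi=-S(x)P\xi+O(\varepsilon).\tag{13}$$

For arbitrary $t_\varepsilon$, a subsequence of $\xi(t_\varepsilon+\varepsilon\hat t)/\Xi$ thus converges to a bounded solution on $\mathbb R$ of $y'=-\bar SPy$. The matrix $\bar S$ is constant because $\varepsilon\dot x\to0$. The eigenvalues of $\bar SP$ are those of $\bar S^{1/2}P\bar S^{1/2}$, so they are real. Every solution bounded on $\mathbb R$ is therefore constant, and $\bar SPy=0$. By (13), $\|\varepsilon\dot\xi\|_\infty=o(\Xi)$.

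*Step 2: reduction to one rotor.* Choose $t_*$ with $|\xi(t_*)|\ge\Xi/2$, and consider the window $|t-t_*|\le\varepsilon^{2/3}$. There is an $i$ such that $|f_j|\ge f_{\min}/2$ on this window for all $j\ne i$. For these rotors, Step 1 gives $\varepsilon\dot x_j=\varepsilon\dot f_j/(2|x_j|)=o(\Xi)$. Hence (10) reduces to

$$-P\xi=\varepsilon\sigma_iz_i\dot x_i+o(\Xi).\tag{14}$$

Multiply by $\sigma_i\beta_iz_i^TP^{-1}$, and note that $f_i^0$ varies by $O(\varepsilon^{2/3})$ on the window. With $b_i=\beta_iz_i^TP^{-1}z_i\neq0$, we obtain

$$\big|\varepsilon b_i\dot x_i+\phi(x_i)-f_i^0(t_*)\big|\le\bar r,\qquad\bar r=o(\Xi).\tag{15}$$

*Step 3: a Riccati bound.* Suppose that $d=|\phi(x_i(t_*))-f_i^0(t_*)|-\bar r$ is positive. By (1) and (15), the two signs in $y(t)=\pm\big(x_i(t_*\pm t)-x_i(t_*)\big)$ can be chosen so that

$$y(0)=0,\qquad\varepsilon|b_i|\,\dot y\ge d+y^2/2\qquad(0\le t\le\varepsilon^{2/3}).$$

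A function obeying this inequality blows up by time $\pi\varepsilon|b_i|/\sqrt{2d}$. This time must be at least $\varepsilon^{2/3}$, so $d\le\frac12\pi^2b_i^2\varepsilon^{2/3}$.

Whatever the sign of $d$, (15) now gives $\varepsilon\dot x_i(t_*)=o(\Xi)$. Then (14) gives $\xi(t_*)=o(\Xi)$, a contradiction. The upper bound follows from (11).

For the lower bound, let $t_0$ be a simple zero of $f_i^0$. The values $f_i^0(t_0\pm\varepsilon^{2/3})$ have opposite signs and magnitudes at least $2c\,\varepsilon^{2/3}$. Either $\|f-f^0\|_\infty\ge c\,\varepsilon^{2/3}$, or $x_i$ changes by at least $2\sqrt c\,\varepsilon^{1/3}$ in time $2\varepsilon^{2/3}$. In the second case, $\varepsilon\|\dot x\|_\infty\ge\sqrt c\,\varepsilon^{2/3}$. ∎

### D. The Need for Preview

The compensation in [1] is causal, whereas Theorem 1 uses the future of the reference. We now determine when this is unavoidable.

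*Theorem 3:* (Preview versus moment authority) Consider a balanced design and a hover at which no rotor is stopped.

(a) The linearized internal dynamics have three real nonzero eigenvalues. The number of positive ones equals the number of negative eigenvalues of $P$.

(b) If $P$ has a negative eigenvalue, no rule that assigns a realization on $\mathbb R$ to every reference can determine $x(0)$ from the reference on $(-\infty,0]$.

(c) If $P$ is positive definite, every solution of (6) is bounded in forward time, so realizations can be generated causally. However, every thrust vector with $Zf=0$ then satisfies $|Tf|\le C\gamma|f|$. Here $C$ depends only on the $z_i$ and $\beta_i$, and not on the arm lengths.

*Proof.* Let $\bar R,\bar F,\bar H$ be the hover values, and let $\bar S>0$ be given by (12).

(a) The linearization is $\varepsilon\dot y=-P\bar Sy$. Since $P\bar S$ is similar to $\bar S^{1/2}P\bar S^{1/2}$, Sylvester's law of inertia gives the claim.

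(b) By Proposition 3, the only realization of the hover is $H\equiv\bar H$. We construct a reference that agrees with the hover for $t\le0$ and has no realization on $\mathbb R$ with $H(0)=\bar H$.

Take a smooth bump $\varrho\ge0$, not identically zero and supported in $(0,1)$, and a vector $n$. Put $R_d=\bar R\exp(\kappa\varrho(t)[n]^\wedge)$, and choose $p_d$ so that $F_d\equiv\bar F$. On compact intervals, the solution from $\bar H$ is $\bar H+\kappa y+o(\kappa)$, where

$$\varepsilon\dot y=-P\bar Sy-\ddot\varrho\,Jn+\varepsilon\dot\varrho\,[\bar H]^\wedge n,\qquad y(0)=0.$$

Choose $\bar S$-orthonormal eigenvectors $y_j$ of $-P\bar S/\varepsilon$, with eigenvalues $\lambda_j$ and $\lambda_1>0$. If $y=\sum a_jy_j$, then

$$y^TP^{-1}y=-\sum_j\frac{a_j^2}{\varepsilon\lambda_j}.$$

For $t\ge1$, integration by parts gives

$$\varepsilon a_1(t)=-\lambda_1e^{\lambda_1t}\,y_1^T\bar S\big(\lambda_1J-\varepsilon[\bar H]^\wedge\big)n\int_0^1e^{-\lambda_1t'}\varrho(t')\,dt'.$$

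The matrix in parentheses has positive definite symmetric part, so $a_1\ne0$ for a suitable $n$. The stable modes decay, and hence $y^TP^{-1}y<0$ at some time $t>1$. For small $\kappa$, we have $\bar q<0$ at that time. From then on, (6) coincides with the hover equation, and Proposition 3 gives blow-up.

(c) With $Q=P^{-1}>0$, forward boundedness follows from (8). The moment of a thrust is perpendicular to its axis, so

$$\operatorname{tr}P=-\sum_i\sigma_i\beta_i\,z_i\cdot\tau_i=\gamma\sum_i\beta_i.\tag{16}$$

For $f=N\xi$, we conclude that $|Tf|=|P\xi|\le\gamma\big(\sum_i\beta_i\big)|\xi|\le C\gamma|f|$. ∎

## IV. Geometric Tracking Control

### A. Controller

By Theorem 3, cancelling the reaction torque exactly by feedback can be internally unstable. We therefore use the realization $x^*$ of Theorem 2 as a feedforward signal. The motors follow the first-order speed model described in [1],

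$$\alpha_i\dot x_i=x_{cmd,i}-x_i,$$

with known time constants that need not be equal.

Let $e=(e_p,e_v,e_R,e_\omega)$, where $e_p=p-p_d$, $e_v=v-\dot p_d$, $e_\omega=\omega-R^TR_d\omega_d$, and

$$\Psi=2-\sqrt{1+\operatorname{tr}(R_d^TR)},\qquad e_R=\frac{[R_d^TR-R^TR_d]^\vee}{2\sqrt{1+\operatorname{tr}(R_d^TR)}}.$$

For $\Psi<2$, it is proved in [12] that

$$|e_R|^2\le\Psi\le2|e_R|^2,\qquad\dot\Psi=e_R\cdot e_\omega,\qquad|\dot e_R|\le\tfrac12|e_\omega|.\tag{17}$$

The nominal wrench $w_n=(F_n,M_n)$ is the geometric PD law of [1], [12]:

$$\begin{aligned}
F_n&=R^T(-k_pe_p-k_ve_v+R_dF_d),\\
M_n&=-k_Re_R-k_\omega e_\omega+\omega\times J\omega-J\big([\omega]^\wedge R^TR_d\omega_d-R^TR_d\dot\omega_d\big).
\end{aligned}$$

Put $f^n=A^{-1}w_n$, and smooth the square root by $s_\delta(a)=\frac12\int_0^a(y^2+\delta^2)^{-1/4}dy$. The controller has a state $\nu\in\mathbb R^6$ and is given by

$$\begin{aligned}
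&\Gamma=s_\delta(f^n)-s_\delta(f^0),\qquad\dot\nu=k(\Gamma-\nu),\qquad\nu(0)=\Gamma(0),\\
&x_{cmd,i}=x_i^*+\nu_i+\alpha_i(\dot x_i^*+\dot\nu_i).
\end{aligned}\tag{18}$$

It measures only $p$, $v$, $R$, and $\omega$. The unmeasured rotor error $\zeta=x-x^*-\nu$ obeys $\alpha_i\dot\zeta_i=-\zeta_i$.

### B. Stability Analysis

We require that the reference not linger at reversals.

**(R2)** As $a\to0$, the measure of $\{t'\in[t,t+1]:\min_i|f_i^0(t')|\le a\}$ tends to zero uniformly in $t$.

*Theorem 4:* (Exponential tracking without rotor measurements) Consider a balanced design and a reference satisfying (R1) and (R2). Fix positive PD gains, a number $B>0$, and a compact set $\mathcal K$ of errors on which

$$\tfrac12e_\omega^TJe_\omega+k_R\Psi<2k_R.$$

There are $\delta,k,\rho,\varepsilon_0>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$, $\varepsilon/B\le\alpha_i\le B$, and

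$$e(0)\in\mathcal K,\qquad|\zeta(0)|\le B,\qquad\sum_i\alpha_i\zeta_i(0)^2\le\rho .$$

Then the commands (18) are bounded, and $e$ and $x-x^*$ converge to zero exponentially.

If the time constants are proportional to $J_r$, the last initial condition holds automatically for small $\varepsilon$.

*Proof.* Let $w$ denote the actual body wrench, including the $\varepsilon$-term in (2). The error dynamics are

$$m\dot e_v=-k_pe_p-k_ve_v+R(F-F_n),\qquad J\dot e_\omega=-k_Re_R-k_\omega e_\omega+M-M_n,$$

where $w=(F,M)$. Define

$$V_0=\tfrac12e_\omega^TJe_\omega+k_R\Psi+c_1e_R\cdot Je_\omega+c_2\big(\tfrac12k_p|e_p|^2+\tfrac12m|e_v|^2+c_1e_p\cdot e_v\big).$$

By (17), for small $c_1,c_2>0$ this function is comparable to $|e|^2$, and $V_0\ge(k_R-c_1^2\|J\|/2)\Psi$. We can therefore arrange that

$$\max_{\mathcal K}V_0<\ell_1<\ell_2<2k_R-c_1^2\|J\|.$$

The set $\{V_0\le\ell_2\}$ is then compact in $\{\Psi<2\}$. The derivatives of the cross terms supply negative multiples of $|e_R|^2$ and $|e_p|^2$. Thus, for small $c_1$ and some $\lambda>0$,

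$$\dot V_0\le-2\lambda V_0+C|e|\,|w-w_n|.\tag{19}$$

Put $\eta=\nu-\Gamma$ and

$$V=V_0+|\eta|^2+\Lambda\sum_i\alpha_i\zeta_i^2 .$$

We work in $\{V\le\ell_2\}$. Since $0<s_\delta'\le s'$, the vectors $\Gamma$ and $x$ are bounded there uniformly in $\delta$, $k$, $\Lambda$, and small $\varepsilon$. Below, $C$ is independent of these parameters, while $C_\delta$ may depend on $\delta$. The difference $w_n-w_d$ is smooth in $e$ and in the reference data, and it vanishes at $e=0$. Hence $|f^n-f^0|\le C|e|$ and $|\Gamma|\le C_\delta|e|$.

*The smoothing error.* Let $a=f_i^0$ and $b=f_i^n-f_i^0$. The number $s(a)+\Gamma_i$ lies between $s(a)$ and $s(a+b)$. Therefore

$$|\phi(s(a)+\Gamma_i)-a-b|\le\min\Big\{|b|,\ C\Big|\int_a^{a+b}(s'-s_\delta')\Big|\Big\}.$$

For $|a|\ge a_0>0$, the right side is $o(1)|b|$ uniformly as $\delta\to0$. When $|b|\le a_0/2$, this follows from uniform convergence of $s_\delta'$ away from zero. Otherwise it follows from $\|s'-s_\delta'\|_{L^1}=O(\sqrt\delta)$. By (R2), there is thus a function $\vartheta_\delta(t)\in[0,1]$, independent of the solution, such that

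$$|\phi(s(f^0)+\Gamma)-f^n|\le C\vartheta_\delta(t)|e|,\qquad\lim_{\delta\to0}\ \sup_t\int_t^{t+1}\vartheta_\delta=0.\tag{20}$$

*The wrench error.* Subtracting (3) for $x^*$ from (2) gives

$$w-w_n=A\big[\phi(x)-\phi(x^*)-f^n+f^0\big]-\varepsilon\big(0,\ Y(\dot\nu+\dot\zeta)+\omega\times Yx-\omega_d\times Yx^*\big).$$

Here $x=x^*+\Gamma+\eta+\zeta$, $\dot\nu=-k\eta$, and $\varepsilon|\dot\zeta|\le B|\zeta|$. Since $\phi'$ is $2$-Lipschitz, replacing $x^*$ by $s(f^0)$ in $\phi(x^*+\Gamma)-\phi(x^*)$ changes it by at most $2|x^*-s(f^0)|\,|\Gamma|$. By Theorem 2(a), $\|x^*-s(f^0)\|_\infty\to0$. For $\varepsilon k\le1$, it follows that

$$|w-w_n|\le C\big(\vartheta_\delta+o(1)\big)|e|+C(|\eta|+|\zeta|),\tag{21}$$

where $o(1)\to0$ as $\varepsilon\to0$ with $\delta$ fixed.

Once this $o(1)$ is at most one, $|\dot e|$ is at most $C(|e|+|\eta|+|\zeta|)$. The same holds for $|\dot f^n-\dot f^0|$, because the reference data have bounded derivatives. Differentiating $\Gamma$ gives $|\dot\Gamma|\le C_\delta(|e|+|\eta|+|\zeta|)$.

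*Choice of parameters.* Since $\dot\eta=-k\eta-\dot\Gamma$, (19) and (21) yield

$$\begin{aligned}
\dot V\le{}&\big(-2\lambda+C\vartheta_\delta+o(1)\big)V_0-2k|\eta|^2-2\Lambda|\zeta|^2\\
&+C|e||\zeta|+C_\delta|\eta|(|e|+|\eta|+|\zeta|).
\end{aligned}$$

Let $\lambda_0=\min\{\lambda,1/B\}$, and pick $0<\lambda_*\le\lambda_0/2$ with $e^{\lambda_*}\ell_1<\ell_2$. By (20), we can choose $\delta$ so that $C\int_t^{t+1}\vartheta_\delta\le\lambda_*$ for all $t$. Next choose $\Lambda$ large, then $k$ large, and then $\varepsilon_0$ small. Young's inequality gives

$$\dot V\le(-\lambda_0+C\vartheta_\delta)V,\qquad\text{and so}\qquad V(t)\le e^{\lambda_*}e^{-\lambda_0t/2}V(0).$$

Finally, choose $\rho$ so that $V(0)\le\ell_1$. The solution never reaches $V=\ell_2$, so the estimate holds for all $t\ge0$. It gives exponential decay of $e$, $\eta$, $\zeta$, and $\Gamma$. The commands are bounded because $x^*$ and $\dot x^*$ are bounded. ∎

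## V. Application to Specific Airframes

### A. Tilted Hexarotors

Consider the alternately tilted hexarotor, of the type studied in [13], [14]:

$$l_i=\big(\ell\cos\tfrac{i\pi}3,\ \ell\sin\tfrac{i\pi}3,\ h\big),\qquad z_i=(\sin\theta\cos\psi_i,\ \sin\theta\sin\psi_i,\ \cos\theta),$$

where $\sigma_i=(-1)^i$, $\psi_i=i\pi/3+\sigma_i\chi$, and $0<\theta<\pi/2$. This design has threefold mirror symmetry. Computing $P_3$ directly and $P_1$ from (16) gives

$$P_1=3\sin\theta\,(\gamma\sin\theta+\ell\cos\theta\sin\chi),\qquad P_3=6\cos\theta\,(\gamma\cos\theta-\ell\sin\theta\sin\chi).$$

The design is balanced whenever $P_1P_3\ne0$. Its axes are distinct unless $\chi\in\pi/6+(\pi/3)\mathbb Z$, and Theorem 1(b) then covers every finite smooth maneuver. Tilting about the arms alone corresponds to $\chi=\pm\pi/2$ and gives three parallel pairs. That case is covered under the second hypothesis of Theorem 1(b).

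At level hover with rotor speed $\bar\Omega$, formula (12) gives the internal eigenvalues

$$-\frac{2\mu\bar\Omega}{J_r}(\gamma+\ell\sin\chi\cot\theta)\quad\text{(double)},\qquad-\frac{2\mu\bar\Omega}{J_r}(\gamma-\ell\sin\chi\tan\theta).$$

The vehicle is therefore nonminimum phase, even in level hover, unless

$$-\gamma\tan\theta<\ell\sin\chi<\gamma\cot\theta .$$

### B. Tumbling in Place

Take such a design with $P_1P_3\ne0$ and distinct axes. The vectors $\sigma_i\tau_i$ form one orbit of the symmetry group and share a nonzero vertical component. They are therefore pairwise independent unless $\tau_6$ lies in a mirror plane. As $h$ varies, the horizontal part of $\tau_6$ traces a line at distance $|P_1|/(3\sin\theta)$ from the origin. Thus at most three values of $h$ are exceptional, and we exclude them.

Let the vehicle hold its position while turning at any constant nonzero rate about a principal axis held horizontal. Then $M_d=0$ and $|F_d|=mg$. Two rotors cannot produce this wrench, so at least three static thrusts are nonzero at each time. By periodicity, (R1) holds.

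Each $f_i^0$ is a sinusoid with zero mean. If none vanishes identically, (R2) holds and each static thrust has two simple zeros per revolution. In the model without rotor momentum, this maneuver requires unbounded torque at every nonzero turning rate. In the model (2) with sufficiently light rotors, Theorem 2 realizes it for all time with torque arbitrarily close to the static drag torque, and Theorem 4 stabilizes it exponentially.

## VI. Conclusion and Future Work

The impossibility of exact six-rotor tracking through reversals depends on omitting rotor momentum. When it is retained, an open set of six-rotor designs can fly every finite smooth maneuver exactly, from suitable initial rotor speeds. For balanced designs with light rotors, references satisfying (R1) need little extra torque. If they also satisfy (R2), they can be stabilized without rotor measurements. Exact tracking on a balanced design requires preview whenever $P$ is indefinite.

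These results are analytical and have not been tested in flight. They do not cover the commutation dead time of sensorless speed controllers. Theorem 1 gives no torque bound that is uniform over maneuvers, and Theorem 4 assumes light rotors and known parameters. It remains open to characterize all six-rotor geometries that realize every maneuver, and to stabilize the resulting motions for arbitrary rotor inertia.

## References

[1] H. Lee, S. Cheng, Z. Wu, J. Lim, R. Siegwart, and N. Hovakimyan, "Geometric tracking control of omnidirectional multirotors for aggressive maneuvers," arXiv:2209.10024.

[2] D. Brescianini and R. D'Andrea, "An omni-directional multirotor vehicle," *Mechatronics*, vol. 55, 2018.

[3] S. Park et al., "ODAR: Aerial manipulation platform enabling omnidirectional wrench generation," *IEEE/ASME Trans. Mechatronics*, vol. 23, 2018.

[4] M. Tognon and A. Franchi, "Omnidirectional aerial vehicles with unidirectional thrusters: Theory, optimal design, and control," *IEEE Robot. Autom. Lett.*, vol. 3, 2018.

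[5] A. Ali, C. Gabellieri, and A. Franchi, "Exact thrust-reversal limits of a bidirectional propeller under bounded motor torque," arXiv:2608.06991, 2026.

[6] A. Franchi and M. Mizzoni, "Differential realizability of multirotor control allocation at propeller reversals: Redundancy is necessary and the pseudoinverse fails," arXiv:2609.13588, 2026.

[7] E. J. J. Smeur, Q. Chu, and G. C. H. E. de Croon, "Adaptive incremental nonlinear dynamic inversion for attitude control of micro air vehicles," *J. Guid. Control Dyn.*, vol. 39, 2016.

[8] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[9] M. A. Krasnosel'skii, *The Operator of Translation Along the Trajectories of Differential Equations*. American Mathematical Society, 1968.

[10] S. Müller, E. Feliu, G. Regensburger, C. Conradi, A. Shiu, and A. Dickenstein, "Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry," *Found. Comput. Math.*, vol. 16, 2016.

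[11] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[12] T. Lee, "Geometric tracking control of the attitude dynamics of a rigid body on SO(3)," arXiv:1010.1725, 2010.

[13] S. Rajappa, M. Ryll, H. H. Bülthoff, and A. Franchi, "Modeling, control and design optimization for a fully-actuated hexarotor aerial vehicle with tilted propellers," in *Proc. IEEE ICRA*, 2015.

[14] R. Rashad, P. Kuipers, J. Engelen, and S. Stramigioli, "Design, modeling, and geometric control on SE(3) of a fully-actuated hexarotor for aerial interaction," arXiv:1709.05398, 2017.
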